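# On the Limits of Backward Reachability Analysis for Max-Plus Linear Systems with Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the tropical-polyhedral approach to backward reachability extends when the system matrices are uncertain. The matrices depend max-plus affinely on a parameter, chosen anew at each step from a fixed finite union $\Theta$ of ordinary rational polytopes. We prove a dichotomy. If the tropical convex hull of $\Theta$ is finitely generated, then tropical polyhedra are preserved, the $N$-step backward reachable set of a fixed system has $2^{O(N)}$ inequalities, and membership is in PSPACE for $N$ in unary. For every other $\Theta$, tropical polyhedra are not preserved and membership is coNEXP-complete. Moreover, one fixed system then needs at least $2^{2^{N-1}}$ linear inequalities in any quantifier-free description of its $N$-step set, and the doubly exponential order is optimal. A single uncertain delay, counted once in some entries and twice in others, already falls on the hard side. Hardness persists if we only ask whether a ball of prescribed radius lies inside or outside the set. Relaxing the target set instead brings the problem back to PSPACE.

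## I. Introduction

Max-plus linear systems (MPLSs) describe event times in processes governed by synchronization and delay, such as production lines and railway networks. Their backward reachable sets collect the states from which a controller can meet a timing specification in spite of uncertainty. Li and Yin [1], following the disturbance-free study [2], showed that the one-step backward reachable set of a tropical polyhedron is again a tropical polyhedron when the uncertainty is an additive tropical-polyhedral disturbance. They left two directions open: uncertainty in the system parameters, and trading precision for efficiency.

Existing work on bounded parameter uncertainty is of two kinds. In the first, each matrix entry varies in its own interval, and reachable sets are computed with difference-bound matrices (DBMs) [3]. In the second, the entries depend on a common vector in an ordinary polytope, so that delays may be correlated [4], [5]. There, piecewise affine optimal policies are obtained under conditions that keep the problem convex. To our knowledge, it was not known for which parameter sets the framework of [1] survives, or what the problem costs when it does not.

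In this paper, we answer both questions for every finite union of rational polytopes. Either the parameter set can be replaced by finitely many of its points, or it lets a fixed system simulate nondeterministic computations of length exponential in the horizon. The second statement is the main result. It also shows which loss of precision is useful: approximating the reachable set does not lower the complexity, while relaxing the target does.

Our approach extracts an averaging operation from any parameter set of the second kind. We then build a system in which each backward step doubles the number of times a given circuit is applied. Several ingredients come from earlier work.

- Infinite families of tropical inequalities can express averages, as is known from the link with stochastic games [6], [7].
- Merging two recursive calls with a universal quantifier goes back to [8]. Related ideas give doubly exponential lower bounds for linear quantifier elimination [9]. PSPACE-hardness is also known for some quantified constraints that are closed under a semilattice operation [10].
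- The piecewise affine simulation of machines follows [11], [12], and carrying each signal together with its negation follows [13].
- The upper bounds adapt tropical Fourier–Motzkin elimination [14].

The closest hardness result that we know is that of Balaji et al. [15]. They iterate monotone circuits to show that value iteration for Markov decision processes is EXPTIME-complete when the horizon is in binary. Here the horizon is in unary and the system is fixed.

## II. Preliminary

### A. Max-Plus Notation

Let $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$, with $\varepsilon=-\infty$, $\oplus=\max$ and $\otimes=+$. We write $A\otimes x$ for the max-plus matrix product and $(\alpha|y)=\bigoplus_j(\alpha_j+y_j)$. For a scalar $t$ and a vector $x$, the vector $t+x$ is obtained by adding $t$ to every coordinate. Juxtaposition always means ordinary multiplication. Vectors are compared coordinatewise, and $\max x$ and $\min x$ are the largest and smallest coordinates. A *subsemimodule* is a set closed under $\oplus$ and under adding scalars.

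### B. Tropical Polyhedra

A *tropical polyhedron* is the set of $x$ satisfying finitely many inequalities $(\alpha|y)\le(\beta|y)$, where $y=(0,x)$. The coordinate $y_0=0$ carries the constants. Equivalently, it is a set $\mathrm{Conv}(e_1,\dots,e_M)\oplus\mathrm{Span}(e'_1,\dots,e'_{M'})$. Here $\mathrm{Span}$ consists of all combinations $\bigoplus_j(t_j+e'_j)$, and $\mathrm{Conv}$ consists of the combinations with $\bigoplus_jt_j=0$. Tropical polyhedra are closed under combinations of the second type.

### C. Parameter Sets

A *parameter set* is a nonempty finite union $\Theta\subset\mathbb R^r$ of ordinary convex polytopes with rational vertices. We put $\theta_0=0$. A *form* is a function $\theta\mapsto\bigoplus_{j=0}^r(\alpha_j+\theta_j)$ with $\alpha_j\in\mathbb Q\cup\{\varepsilon\}$. It is *finite* if some $\alpha_j\neq\varepsilon$.

**Definition 1 (Tame Parameter Set).** The set $\Theta$ is *tame* if $\Theta\subseteq\mathrm{Conv}(\Theta^\circ)$ for some finite $\Theta^\circ\subseteq\Theta$, that is, if its tropical convex hull is finitely generated.

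Multiplying all numbers by a positive rational is an automorphism of $\mathbb R_{\max}$. The statements below are invariant under such a *rescaling*.

## III. Problem Formulation

Fix a parameter set $\Theta$ and consider the MPLS

$$x_k=A(\theta_k)\otimes x_{k-1}\oplus B(\theta_k)\otimes u_k\oplus C\otimes w_k. \tag{1}$$

Here $x_k\in\mathbb R_{\max}^n$, $u_k\in\mathcal U\subseteq\mathbb R_{\max}^m$, $w_k\in\mathcal W$ and $\theta_k\in\Theta$. The entries of $A$ and $B$ are forms, and $\mathcal U$ and $\mathcal W\ne\emptyset$ are tropical polyhedra. The backward reachability operator is

$$\Upsilon(E)=\{x\mid \exists u\in\mathcal U\ \ \forall\theta\in\Theta\ \ \forall w\in\mathcal W:\ A(\theta)\otimes x\oplus B(\theta)\otimes u\oplus C\otimes w\in E\}.$$

When $\Theta$ is a point, this is the operator of [1].

**Problem 1 ($N$-Step Membership).** Given a system (1), a tropical polyhedron $E$, a state $x$ and a horizon $N$ in unary, decide whether $x\in\Upsilon^N(E)$. Finite data are rationals in binary. The sets $E$ and $\mathcal U$ are given by inequalities, and $\mathcal W$ by generators.

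**Theorem 1.** *Let $\Theta$ be tame.*

(a) *The operator $\Upsilon$ preserves tropical polyhedra. For a fixed system and target, $\Upsilon^N(E)$ is defined by $2^{O(N)}$ tropical inequalities.*

(b) *Problem 1 is in PSPACE. It is PSPACE-complete if $\Theta$ has more than one point.*

**Theorem 2.** *Suppose that $\Theta$ is not tame.*

(a) *For some system and some tropical half-space $E$, the set $\Upsilon(E)$ is not a tropical polyhedron.*

(b) *Problem 1 is coNEXP-complete.*

(c) *There are a fixed system, with $\mathcal U=\mathbb R_{\max}^m$ and no additive disturbance, and a fixed tropical polyhedron $E$ with two properties. Deciding $x\in\Upsilon^N(E)$ from $(x,N)$ is coNEXP-hard. For every $N\ge1$, membership in $\Upsilon^N(E)$ changes $2^{2^{N-1}}$ times along some ordinary segment in $\mathbb R^n$.*

(d) *For every fixed system and target, $\Upsilon^N(E)\cap\mathbb R^n$ is a Boolean combination of $2^{2^{O(N)}}$ ordinary linear inequalities.*

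An affine function changes sign at most once along a segment, and a convex set meets a segment in an interval. So for the system in (c), every Boolean combination as in (d) needs at least $2^{2^{N-1}}$ inequalities. Every description as a union of convex sets, such as DBMs, needs more than $2^{2^{N-1}-1}$ sets. These bounds are unconditional.

To discuss approximation, let $E^\eta$ be the set of $x$ with $x'-\eta\le x\le x'+\eta$ for some $x'\in E$.

**Theorem 3.**

(a) *Suppose that $\Theta$ is not tame, and fix a rational $\Delta>0$. It is coNEXP-hard to distinguish whether the sup-norm ball of radius $\Delta$ around a given $x\in\mathbb R^n$ is contained in $\Upsilon^N(E)$ or disjoint from it. This holds for systems of a fixed dimension.*

(b) *For every $\Theta$, every instance and every rational $\eta>0$, there is a tropical polyhedron $X$ with $\Upsilon^N(E)\subseteq X\subseteq\Upsilon^N(E^\eta)$. Membership in $X$ is decidable in space polynomial in the sizes of the instance and of $\eta$. For a fixed system, target and $\eta$, it is defined by $2^{O(N)}$ tropical inequalities.*

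Section IV studies the two kinds of parameter sets. Section V proves the upper bounds and Section VI the lower bounds. Section VII gives an explicit example.

## IV. Structure of the Parameter Set

### A. A Criterion for Tameness

For $0\le i\le r$, let $\Theta_i=\{(\theta_j-\theta_i)_{j=0}^r\mid\theta\in\Theta\}$. The next lemma rests on the known description of extreme points as minimal elements [16].

**Lemma 1.** *The set $\Theta$ is tame if and only if every $\Theta_i$ has finitely many minimal elements. In that case $\Theta^\circ$ can be chosen rational. A convex $\Theta$ is tame if and only if every $\Theta_i$ has a least element.*

*Proof.* Suppose that $\theta=\bigoplus_l(t_l+\theta^l)$ with $\theta^l\in\Theta^\circ$ and $\bigoplus_lt_l=0$. An index $l$ attaining the maximum in coordinate $i$ satisfies

$$\theta^l_j-\theta^l_i\le\theta_j-\theta_i\qquad(0\le j\le r). \tag{2}$$

Hence every minimal element of $\Theta_i$ comes from $\Theta^\circ$.

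Conversely, let $\Theta^\circ$ consist of the points giving minimal elements of some $\Theta_i$, and suppose that it is finite. It is definable in rational linear arithmetic, so its points are rational. For $\theta\in\Theta$ and each $i$, compactness gives $\theta^i\in\Theta^\circ$ satisfying (2) with $l=i$. Then $\theta=\bigoplus_i(\theta_i-\theta^i_i+\theta^i)$, and coordinate $0$ shows that the largest weight is $0$.

Finally, let $\Theta_i$ be convex with finitely many minimal elements, and let $\xi\neq\xi'$ be two of them. No point strictly between them lies above $\xi$, so each lies above another minimal element. Letting these points tend to $\xi$ contradicts its minimality. ∎

**Example 1.** Boxes are tame, so the interval model is tame. The simplex $\{\theta\ge0\mid\sum_j\theta_j\le1\}$ is tame, but its face $\sum_j\theta_j=1$ is not when $r\ge2$. The segment $\{(t,2t)\mid0\le t\le4\}$ is not tame, because $\Theta_1$ consists of the pairwise incomparable points $(-t,0,t)$.

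### B. Averaging with a Non-Tame Set

**Lemma 2.** *Suppose that $\Theta$ is not tame. After rescaling, there are finite forms $P,Q,R$ and rationals $\lambda,\mu>0$ with $\lambda+\mu=1$ such that $p=P-R$ and $q=Q-R$ have the following properties.*

(a) *If $y,z\in\mathbb R$ and $|y-z|\le4$, then*

$$\min_{\theta\in\Theta}\max\big(p(\theta)+y,\ q(\theta)+z\big)=\lambda y+\mu z. \tag{3}$$

(b) *For $|s|\le4$ and every $\theta\in\Theta$, we have $p(\theta)\ge\mu s$ or $q(\theta)\ge-\lambda s$.*

(c) *For $|s|<4$, some $\theta^s\in\Theta$ has $p(\theta^s)=\mu s$ and $q(\theta^s)=-\lambda s$. In particular, $P-Q=s$ at $\theta^s$.*

*Proof.* Choose $i$ such that $\Theta_i$ has infinitely many minimal elements, and define on $\mathbb R^{r+1}$

$$h(y)=\min_{\xi\in\Theta_i}\max_j(\xi_j+y_j).$$

By parametric linear programming, $h$ is continuous and piecewise affine with finitely many rational pieces. It is monotone and satisfies $h(t+y)=t+h(y)$. So its gradient on each full-dimensional piece is a probability vector.

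Suppose that all these gradients are unit vectors. Consider

$$U=\Theta_i+\mathbb R^{r+1}_{\ge0}=\{\xi\mid h(-\xi)\le0\},$$

which has the same minimal elements as $\Theta_i$. Its boundary lies in finitely many hyperplanes of the form $\xi_j=\text{const}$. These cut the space into finitely many open boxes, each contained in $U$ or disjoint from it. Since $U$ is the closure of its interior, it is a finite union of closed boxes. Each box has at most one minimal element, which contradicts the choice of $i$.

Hence $h$ is affine near some rational point $y^*$, with a partial derivative $\lambda=\partial_jh\in(0,1)$. Adding a scalar to $y^*$, we may assume that $h(y^*)=0$. Put

$$P=\theta_j+y^*_j,\qquad Q=\bigoplus_{l\ne j}(\theta_l+y^*_l),\qquad R=\theta_i .$$

The left side of (3) is the value of $h$ at the point obtained from $z+y^*$ by adding $y-z$ to coordinate $j$. This value is $z+\lambda(y-z)$ when $|y-z|$ is small. Rescaling gives (a).

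Taking $y=-\mu s$ and $z=\lambda s$ in (3) gives (b). It also gives a minimizer $\theta^s$ with $p\le\mu s$ and $q\le-\lambda s$. If the first inequality were strict, (b) would fail for a slightly smaller $s$. If the second were strict, it would fail for a slightly larger $s$. This proves (c). ∎

*Proof of Theorem 2(a).* Let the successor of $(x_1,x_2,x_3)$ be $(R+x_1,\ (P+x_2)\oplus(Q+x_3),\ \varepsilon)$, and let $E=\{x_1\le x_2\}$. By (3), near the origin $\Upsilon(E)$ is given by $x_1\le\lambda x_2+\mu x_3$. But the boundary of a tropical polyhedron in $\mathbb R^3$ lies in finitely many planes of the forms $x_i=\text{const}$ and $x_i-x_j=\text{const}$. ∎

## V. Upper Bounds by Elimination

### A. Deriving the Inequalities of $\Upsilon^N(E)$

An *atom* with *head* $y_i$ is an inequality $y_i\le(\beta|y)$ with $\beta_i=\varepsilon$. An inequality $(\alpha|y)\le(\beta|y)$ is equivalent to the atoms

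$$y_i\le\bigoplus_{j\ne i}(\beta_j-\alpha_i+y_j)\qquad\text{for all $i$ with }\alpha_i>\beta_i .$$

We call this *splitting*. Tropical Fourier–Motzkin elimination extends to infinite families with bounded coefficients.

**Lemma 3.** *Let $\mathcal F$ be a family of atoms whose finite coefficients lie in $[-H,H]$, and let $l\ne0$. Keep the atoms in which $y_l$ does not occur. For each atom with $y_l$ on its right side and each atom $y_l\le(\beta|y)$, substitute $(\beta|y)$ for $y_l$ in the former and split. The resulting family defines the projection of the solution set of $\mathcal F$ along $y_l$. Its finite coefficients lie in $[-2H,2H]$.*

*Proof.* The new atoms follow from the old ones, and the bound is immediate. Conversely, take a solution of the new family. If no atom of $\mathcal F$ has head $y_l$, put $y_l=H+\max_{j\ne l}y_j$. Otherwise let $y_l$ be the infimum of $(\beta|y)$ over the atoms with head $y_l$. These atoms then hold. The other atoms containing $y_l$ hold by passing to the infimum in the substituted inequalities. ∎

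Let $\Theta^\circ\subseteq\Theta$ be nonempty, and let $\Upsilon_\circ$ be the operator with the parameter restricted to $\Theta^\circ$. Write $z=A(\theta)\otimes x\oplus B(\theta)\otimes u$, and let $e_j,e'_l$ be the generators of $\mathcal W$. As in [1], an atom holds at $(0,z\oplus C\otimes w)$ for all $w\in\mathcal W$ if and only if it holds at all the vectors

$$(0,\ z\oplus C\otimes e_j)\qquad\text{and}\qquad(\varepsilon,\ C\otimes e'_l). \tag{4}$$

Indeed, each $(0,z\oplus C\otimes w)$ is a max-plus combination of these vectors. Conversely, $(\varepsilon,C\otimes e'_l)$ is a limit of scalar shifts of vectors $(0,z\oplus C\otimes w)$.

Atoms for $\Upsilon_\circ(Z)$ are therefore obtained from atoms for $Z$ in three steps:

1. Substitute each vector (4), for each $\theta\in\Theta^\circ$, into each atom, and split.
2. Add the atoms of $\mathcal U$.
3. Eliminate $u_1,\dots,u_m$ by Lemma 3.

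Let $H_0\ge1$ bound the absolute values of the finite coefficients in the atoms of $E$ and $\mathcal U$, and of the finite entries of $A(\theta)$, $B(\theta)$, $C\otimes e_j$ and $C\otimes e'_l$. Step 1 turns a bound $H\ge H_0$ into $H+2H_0\le3H$. Induction on $N$ gives the following statement.

**Lemma 4.** *The set $\Upsilon_\circ^N(E)$ is defined by the atoms obtained in $N$ rounds of steps 1–3. Each has a derivation that is a binary tree of depth at most $(m+1)N$, with atoms of $E$ or $\mathcal U$ at the leaves. All finite coefficients in the derivation have absolute value at most $H_N=H_0(3\cdot2^m)^N$.*

### B. Finitely Many Parameter Values

Suppose that $\Theta^\circ$ is finite. Then each round keeps the family finite, so $\Upsilon_\circ$ preserves tropical polyhedra. If $\nu$ is a common denominator of $\Theta^\circ$ and of the data, all finite coefficients are multiples of $1/\nu$. Hence $\Upsilon_\circ^N(E)$ is defined by at most

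$$(n+1)(2\nu H_N+2)^n \tag{5}$$

atoms, each of bit size polynomial in the input size and $\log\nu$.

An alternating machine can verify $x\notin\Upsilon_\circ^N(E)$ as follows. It guesses an atom violated by $x$. It then guesses the last step of a derivation, checks it, and branches universally to the premises. This takes polynomial time if $\log\nu$ is polynomial and points of $\Theta^\circ$ can be guessed in polynomial time. Alternating polynomial time equals PSPACE [17].

*Proof of the upper bounds in Theorem 1.* Take $\Theta^\circ$ from Lemma 1. If $\theta$ is a tropical convex combination of points of $\Theta^\circ$, the successor under $\theta$ is the same combination of the successors under those points. So $\Upsilon$ and $\Upsilon_\circ$ agree on tropical polyhedra, and the preceding discussion applies. ∎

*Proof of Theorem 3(b).* Let $\Theta^\circ$ consist of the ordinary convex combinations of the vertices of each polytope of $\Theta$ whose weights are multiples of $1/J$. For a suitable $J=O(1+N/\eta)$, every point of $\Theta$ is within $\eta/N$ of $\Theta^\circ$. Put $X=\Upsilon_\circ^N(E)$. It contains $\Upsilon^N(E)$, and the bounds on space and size follow as above.

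Suppose that $x$ is within $t$ of some $x'\in\Upsilon_\circ(Z)$, and apply to $x$ the control that works for $x'$. Forms are 1-Lipschitz, so each successor of $x$ is within $t+\eta/N$ of $Z$. Thus $(\Upsilon_\circ(Z))^t\subseteq\Upsilon(Z^{t+\eta/N})$. Applying this $N$ times gives $X\subseteq\Upsilon^N(E^\eta)$. ∎

### C. Arbitrary Parameter Sets

*Proof of the upper bounds in Theorem 2.* Apply Lemma 4 with $\Theta^\circ=\Theta$. To verify $x\notin\Upsilon^N(E)$, guess the discrete data of a derivation: the tree, the rules, the generators, the heads, and which coefficients equal $\varepsilon$. These data have exponential size. Treat the finite coefficients and the parameter values as real unknowns. The conditions that the derivation is correct and that $x$ violates its root form a quantifier-free formula of rational linear arithmetic, of exponential size. Satisfiability of such formulas is in NP. So Problem 1 is in coNEXP.

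For (d), encode each element of $\mathbb R_{\max}$ by a real number and a flag. Then $\Upsilon^N(E)\cap\mathbb R^n$ is defined by a formula of linear arithmetic with $O(N)$ inequalities and $O(N)$ quantified variables. Eliminating one real variable increases the number of distinct inequalities at most polynomially [18]. This gives the bound $2^{2^{O(N)}}$. ∎

## VI. Lower Bounds

### A. A System That Squares a Circuit at Every Step

A *circuit* has real inputs and binary gates $\min$, $\max$ and $\mathrm{avg}(y,z)=\lambda y+\mu z$. It has no constants. The map $f:\mathbb R^d\to\mathbb R^d$ that it computes is monotone, and on input $a$ every gate value lies between $\min a$ and $\max a$. Call $a\in\mathbb R^d$ *narrow* if $\max a-\min a\le1$. Then $f(a)$ is narrow whenever $a$ is.

**Definition 2 (Representation).** A set $K\subseteq\mathbb R_{\max}^d\times\mathbb R_{\max}^d$ *represents* a circuit map $g$ if:

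(i) $K$ is a subsemimodule;

(ii) $(a,b)\in K$, $a'\ge a$ and $b'\le b$ imply $(a',b')\in K$;

(iii) for narrow $a$, we have $(a,b)\in K$ if and only if $b\le g(a)$.

The next lemma will prevent the controller from gaining anything by choosing a large input.

**Lemma 5.** *Let $K$ represent $g$, let $a$ be narrow, and let $\tau\le-1$. If $(a\oplus(\tau+u),\,u)\in K$, then $\tau+u\le a$.*

*Proof.* Let $t=\max(\max a,\ \tau+\max u)$. By (ii), we may replace the first component by the constant vector $t$, which $g$ fixes. Then (iii) gives $\max u\le t$, and hence $\max u\le\max a$. Therefore $\tau+\max u\le\max a-1\le\min a$. ∎

Let $P,Q$ be finite forms such that $\tau=P-Q-2$ takes both values $-1$ and $1$ on $\Theta$. If the circuit has averaging gates, we take $P,Q,R$ from Lemma 2. The points $\theta^1$ and $\theta^3$ then give these two values.

Given a circuit $f$, we build a system with state $(a,b,\ell,\rho)$ and unconstrained control $(u,v)$, where $a,b,u\in\mathbb R_{\max}^d$. The vector $v$ has one coordinate $v_i$ for each gate $i$. For an input node $i$, the symbol $v_i$ means the corresponding coordinate of $a$. A gate $i$ with arguments $i',i''$ contributes the following *tests*:

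$$\begin{aligned}
\min:&\quad v_i\le v_{i'},\qquad v_i\le v_{i''};\\
\max:&\quad v_i\le v_{i'}\oplus v_{i''};\\
\mathrm{avg}:&\quad R+v_i\le(P+v_{i'})\oplus(Q+v_{i''}).
\end{aligned}$$

If node $i$ is the $j$-th output, we add the test $b_j\le v_i$. We mark successor values by a superscript $+$. The vectors $\ell^+$ and $\rho^+$ are the left and right sides of all tests, and

$$a^+=(Q+a)\oplus(P-2+u),\qquad b^+=(Q+u)\oplus(P-2+b). \tag{6}$$

This is a system of the form (1). The target is $E=\{\ell\le\rho\}$. Since the successor does not depend on $(\ell,\rho)$, for $N\ge1$ the set $\Upsilon^N(E)$ is given by a condition $(a,b)\in K_N$.

**Proposition 1.** *For every $N\ge1$, the set $K_N$ represents the iterate $f^{2^{N-1}}$.*

*Proof.* The set $K_1$ consists of the pairs $(a,b)$ for which some $v$ passes all tests for all $\theta$. The tests are max-plus linear, with $a$ only on right sides and $b$ only on left sides. This gives (i) and (ii).

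Let $a$ be narrow. If $b\le f(a)$, the true gate values pass all tests, by (3). Conversely, suppose that $v$ passes all tests. Induction along the circuit shows that each $v_i$ is at most the true value of gate $i$. For an averaging gate, replace $v_{i'}$ and $v_{i''}$ by the true values, which differ by at most $1$, and apply (3). Hence $b\le f(a)$.

Now suppose that $K_N$ represents $g$. Equation (6) says that

$$(a^+,b^+)=Q+\big[(a,u)\oplus(\tau+(u,b))\big].$$

So $(a,b)\in K_{N+1}$ if and only if some $u$ satisfies

$$(a,u)\oplus\big(\tau(\theta)+(u,b)\big)\in K_N\qquad\text{for all }\theta\in\Theta. \tag{7}$$

Properties (i) and (ii) carry over to $K_{N+1}$. Let $a$ be narrow. If $b\le g(g(a))$, take $u=g(a)$. Then $(a,u)$ and $(u,b)$ lie in $K_N$, and (7) follows from (i).

Conversely, assume (7). At $\tau=-1$, property (ii) gives $(a\oplus(u-1),u)\in K_N$. By Lemma 5 this pair is $(a,u)$, so $u\le g(a)$. At $\tau=1$, subtracting $1$ and using (ii) gives $((a-1)\oplus u,\ b)\in K_N$. Since $a$ is narrow, we have $a-1\le g(a)$. Hence $(g(a),b)\in K_N$, and so $b\le g(g(a))$. ∎

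*Proof of hardness in Theorem 1(b).* Two rational points of $\Theta$ differ in some coordinate $j$. After rescaling, $Q=0$ and $P=\theta_j+\text{const}$ make $\tau$ take the values $\pm1$.

The next-configuration map of a polynomial-space machine is a Boolean circuit of polynomial size on $S$ bits. We let the machine stay in its final configuration. Carrying every bit together with its negation turns this circuit into one with $\min$ and $\max$ gates on $\{0,1\}^{2S}$, and these vectors are narrow. Let $a$ be the initial configuration. Let $b$ be $1$ on the acceptance bit and $0$ elsewhere. By Proposition 1, the machine accepts if and only if $(a,b)\in K_{S+1}$. ∎

### B. Simulating a Nondeterministic Machine

From now on, $\Theta$ is not tame. For $y\in\mathbb R^5$ and $t>0$, put $z=t\,(1,y)\in\mathbb R^6$ and

$$\langle y\rangle_t=(0,\ \mu z,\ -\lambda z)\in\mathbb R^{13}.$$

We call the first coordinate the *zero rail*. The coordinates $\mu ty_j$ and $-\lambda ty_j$ are the *positive* and *negative rails* of $y_j$. If $\|y\|_\infty\le1$, then $\langle y\rangle_{1/2}$ has entries in $[-\frac12,\frac12]$ and is narrow.

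**Lemma 6.** *Let each component of $F:\mathbb R^5\to\mathbb R^5$ be built from rational affine functions by $\min$ and $\max$. Then there are a circuit $f$ and a number $\gamma>0$ with $f(\langle y\rangle_t)=\langle F(y)\rangle_{\gamma t}$ for all $y\in\mathbb R^5$ and $t>0$.*

*Proof.* Homogenize the affine functions and multiply them by a common denominator $M$. This gives a map $G$ with $G(t(1,y))=Mt(1,F(y))$. Its components are expressions in $0$ and the coordinates of $z$, built with addition, negation, $\min$ and $\max$.

Put $\kappa=\lambda\mu$. Say that an expression $\varphi$ is available at level $h$ if some nodes compute $\kappa^h\varphi(z)$ and $-\kappa^h\varphi(z)$. The zero rail provides $0$ at every level. Each $z_j$ is available at level $1$, through $\mathrm{avg}(\mu z_j,0)$ and $\mathrm{avg}(0,-\lambda z_j)$. The identity

$$\mathrm{avg}\big(\mathrm{avg}(0,\xi),\ \mathrm{avg}(\xi',0)\big)=\kappa(\xi+\xi')$$

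adds two expressions at the cost of one level. Adding $0$ raises the level of an expression. Negation swaps the two nodes. A maximum or minimum uses that gate on the first nodes and the opposite gate on the second nodes.

So all components of $G$ are available at a common level $h$. Output the zero rail, the values $\mathrm{avg}(0,\kappa^hG_j)$ and the values $\mathrm{avg}(-\kappa^hG_j,0)$. This proves the lemma with $\gamma=M\kappa^h$. ∎

Fix a one-tape nondeterministic machine for a NEXP-complete language $L$. We assume that it has two possible moves in every configuration, which may coincide, and that it never leaves its accepting state. Fix a polynomial $\pi$ such that each $\omega\in L$ has an accepting run of fewer than $2^{\pi(|\omega|)}$ steps.

Code the accepting state by $1$, the initial state by $0$, and the other states by distinct negative integers. Let the tape symbols be $0,\dots,J-1$, with $0$ the blank. Code a half-tape $\sigma_1\sigma_2\cdots$ by $\sum_i2\sigma_i(2J)^{-i}$. This number lies in $[\sigma_1/J,\ \sigma_1/J+1/(2J)]$, and these intervals are pairwise disjoint. Removing or prefixing a known symbol is a rational affine operation.

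Let $y_1$ hold the state, $y_2$ the half-tape to the left of the head, and $y_3$ the half-tape starting at the head. The sign of $y_4$ selects the move. Fix the state, the first symbols of both half-tapes, and one of the conditions $y_4\in[\frac14,2]$ and $y_4\in[-2,-\frac14]$. Each such choice defines a compact box $\mathcal B_j\subset\mathbb R^4$, and these boxes are pairwise disjoint. On $\mathcal B_j$, the next configuration is given by rational affine functions $\alpha_{1j},\alpha_{2j},\alpha_{3j}$. Define

$$\begin{aligned}
F_i(y)&=\max_j\big[\alpha_{ij}(y)-M\,\mathrm{dist}_\infty((y_1,\dots,y_4),\mathcal B_j)\big]\qquad(i=1,2,3),\\
F_4(y)&=\psi(y_4),\quad\text{where }\psi(\zeta)=4|\zeta|-3,\\
F_5(y)&=\min(y_1,\ 2-|y_4|).
\end{aligned}$$

We choose the integer $M$ so large that $F_i=\alpha_{ij}$ on each $\mathcal B_j$. The distance to a box is a maximum of affine functions, so Lemma 6 applies to $F$. Let $f$ be the resulting circuit.

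For an input word $\omega$, let $y^\omega(\zeta)=(0,0,\mathrm{code}(\omega),\zeta,0)$.

**Lemma 7.** *Let $T=2^{\pi(|\omega|)}$. Then $\omega\in L$ if and only if $F^T(y^\omega(\zeta))_5>0$ for some $\zeta\in[-1,1]$.*

*Proof.* Write $\zeta_k=\psi^k(\zeta)$. Every $\xi\in[-1,1]$ has exactly two preimages under $\psi$, namely $\pm(\xi+3)/4$. Their absolute values lie in $[\frac12,1]$. Working backward from $\zeta_{T-1}=0$, we can therefore prescribe the signs of $\zeta_0,\dots,\zeta_{T-2}$. If $\omega\in L$, choose the signs of an accepting run. The fifth coordinate at time $T$ is then $1$.

Conversely, suppose that this coordinate is positive. Then $|\zeta_{T-1}|<2$, and $y_1$ is positive at time $T-1$. The inequality $|\zeta_{k+1}|<2$ implies $\frac14<|\zeta_k|<\frac54$, so the latter holds for all $k\le T-2$. By induction, the first $T-1$ applications of $F$ take place inside the boxes and follow a run of the machine. This run reaches the only state with a positive code, so $\omega\in L$. ∎

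### C. Letting the Parameter Choose the Run

Take the system of Section VI-A for this circuit $f$. Add a register $c\in\mathbb R_{\max}^{13}$ with $c^+=\varepsilon$, and denote its zero rail by $c_0$. Replace (6) by

$$\begin{aligned}
a^+&=(Q+a)\oplus(P-2+u)\oplus D(\theta)\otimes c,\\
b^+&=(Q+u)\oplus(P-2+b)\oplus(R+c_0+b^*).
\end{aligned} \tag{8}$$

The vector $b^*$ is $0$ on the negative rail of $y_5$ and $\varepsilon$ elsewhere. The matrix $D(\theta)$ is $\varepsilon$ off the diagonal. Its diagonal entries are $R$, except for $P\oplus(R-\mu/2)$ on the positive rail of $y_4$ and $Q\oplus(R-\lambda/2)$ on the negative rail of $y_4$.

The register $c$ acts only in the first step. So for $N\ge1$, a state lies in $\Upsilon^{N+1}(E)$ if and only if some $u$ makes $(a^+,b^+)\in K_N$ for all $\theta$.

Put $a^\zeta=\langle y^\omega(\zeta)\rangle_{1/2}$ and $c^\omega=a^0$. Fix a rational $\Lambda\ge1+\max_{\theta\in\Theta}\max(p,q)$.

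**Proposition 2.** *Let $N=\pi(|\omega|)+1$ and $t\in\mathbb R$. Let $x$ be any state with $c=t+c^\omega$ and $\max a,\ \max b\le t-\Lambda$. Then $x\in\Upsilon^{N+1}(E)$ if and only if $\omega\notin L$.*

*Proof.* Shifting $x$ and $u$, we may assume that $t=0$. Let $T=2^{N-1}$ and $\hat a(\theta)=D(\theta)\otimes c^\omega-R(\theta)$. This vector agrees with $c^\omega$ except on the two rails of $y_4$, where its entries are

$$\max(p,-\mu/2)\qquad\text{and}\qquad\max(q,-\lambda/2).$$

All its entries are at least $-\frac12$. By the choice of $\Lambda$, the term $Q+a$ in (8) is absorbed, and

$$(a^+,b^+)=R+\big(\hat a(\theta)\oplus(\tau+\tilde u),\ \ \tilde u\oplus\tilde b\oplus b^*\big), \tag{9}$$

where $\tilde u=q+u$ and all entries of $\tilde b=p-2+b$ are at most $-1$. By Proposition 1 and Lemma 6, for $\zeta\in[-1,1]$,

$$(a^\zeta,b^*)\in K_N\iff F^T(y^\omega(\zeta))_5\le0. \tag{10}$$

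Suppose that $\omega\notin L$. Take $u=\varepsilon$ and fix $\theta$. Consider the two closed subsets of $[-\frac12,\frac12]$ defined by

$$\max(p,-\mu/2)\ge\mu s\qquad\text{and}\qquad\max(q,-\lambda/2)\ge-\lambda s .$$

They cover the interval by Lemma 2(b). The first contains $-\frac12$ and the second contains $\frac12$, so they share a point $s$. With $\zeta=2s$, this means $\hat a(\theta)\ge a^\zeta$. Lemma 7 and (10) give $b^*\le f^T(a^\zeta)$. Also $\tilde b\le f^T(a^\zeta)$, because the entries of the right side are at least $-\frac12$. So the pair (9) lies in $K_N$.

Conversely, suppose that some $u$ works for all $\theta$. Fix $\zeta\in[-1,1]$ and take $\theta=\theta^{\zeta/2}$ from Lemma 2(c). Then $\hat a(\theta)=a^\zeta$ and $\tau=\zeta/2-2\le-1$. By (9) and (ii), we have $(a^\zeta\oplus(\tau+\tilde u),\tilde u)\in K_N$. Lemma 5 gives $\tau+\tilde u\le a^\zeta$. Using (9) and (ii) again, we obtain $(a^\zeta,b^*)\in K_N$. This holds for every $\zeta$, so (10) and Lemma 7 give $\omega\notin L$. ∎

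*Proof of the lower bounds in Theorem 2.* The system (8) and its target do not depend on $\omega$. The vector $c^\omega$ has $O(|\omega|)$ bits, and $N$ is polynomial in $|\omega|$. So Proposition 2 proves coNEXP-hardness in (b) and (c).

For the segment, fix $N\ge1$ and let $T=2^{N-1}$. Take $a=\langle(0,0,0,\zeta,0)\rangle_{1/2}$, which is affine in $\zeta\in[-1,1]$. Let $b$ be $0$ on the positive rail of $y_4$ and $-1$ elsewhere, and let $\ell=\rho=0$. Take $c$ finite and so small that the terms containing it in (8) are absorbed for all $\theta$ and $\zeta$. The successors are then the same as for $c=\varepsilon$. By Proposition 1 and Lemma 6, the state lies in $\Upsilon^N(E)$ if and only if $\psi^T(\zeta)\ge0$.

By the description of preimages in the proof of Lemma 7, $\psi^T$ has exactly $2^T$ zeros. They lie in $(-1,1)$, since $\psi^T(\pm1)=1$. At each zero, the earlier iterates have absolute value at least $\frac12$. So the slope there is $\pm4^T$, and the sign changes. ∎

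*Proof of Theorem 3(a).* Replace the register $c$ by a scalar state $t$ with $t^+=\varepsilon$, and substitute $t+c^\omega$ for $c$ in (8). The matrix $A$ now depends on $\omega$, but its dimension does not, and the proof of Proposition 2 is unchanged. Let $x$ have $t=\Lambda+2\Delta$ and all other coordinates $0$. Every point within $\Delta$ of $x$ satisfies $\max a,\max b\le t-\Lambda$. So the ball is contained in $\Upsilon^{N+1}(E)$ if $\omega\notin L$, and is disjoint from it otherwise. ∎

## VII. Case Study

Let a delay $t\in[0,4]$ enter the matrices as $t$ and as $2t$, so that $\Theta$ is the segment of Example 1. The forms

$$P=2t-2,\qquad Q=2,\qquad R=t$$

satisfy Lemma 2 with $\lambda=\mu=\frac12$. Consider the four-gate circuit

$$f(a)=\Big(\min(a_2,\bar a),\ \max(a_2,\bar a),\ \frac{a_2+a_3}2\Big),\qquad \bar a=\frac{a_1+a_3}2 .$$

It has eight tests. The system of Section VI-A thus has $22$ states, $7$ inputs and integer coefficients.

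Start from $a=(0,s,1)$ with $s\in[0,1]$. The iterates remain sorted, with $a_1<a_3$. The relative position $\xi=(a_2-a_1)/(a_3-a_1)$ evolves by

$$\xi\mapsto\frac{|2\xi-1|}{\max(\xi,1-\xi)}.$$

This map sends each half of $[0,1]$ monotonically onto $[0,1]$ and vanishes only at $\frac12$. Let $g=f^T$ with $T=2^{N-1}$. Then the nonnegative piecewise affine function $s\mapsto g_2(0,s,1)-g_1(0,s,1)$ has exactly $2^{T-1}$ zeros, all interior. Each of them is a corner of the graph of $g_1$ or of $g_2$.

By Proposition 1, these two graphs bound two planar sections of $\Upsilon^N(E)$. After seven steps, the two sections together have at least $2^{63}$ corners.

## VIII. Conclusion

For parameter sets that are finite unions of rational polytopes, the tropical-polyhedral framework of [1] extends to all systems exactly when the tropical convex hull of the parameter set is finitely generated. For every other such set, finite-horizon membership is coNEXP-complete, and quantifier-free descriptions have doubly exponential worst-case size. Relaxing the target restores a singly exponential description.

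The lower bounds use a parameter that varies with time and enters both $A$ and $B$. They leave open the case of a constant unknown parameter, the case of curved parameter sets such as ellipsoids, and the smallest state dimension in which the doubly exponential growth occurs.
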